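\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\newcommand{\covE}{\operatorname{cov}(\mathcal{E})}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dens}{\operatorname{dens}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Simons' inequality for nets]{Simons' inequality for nets and minimax theorems beyond separability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 49J35, 46B20, Secondary 03E17, 26B25}

\begin{document}

\begin{abstract}
We determine the directed sets along which Simons' inequality holds. For bounded convex functions with attained suprema and nets with separable range, the inequality is valid along $I$ if and only if the Cantor set has no increasing cover by closed null sets indexed by $I$. We also find how far the separability assumption can be relaxed in a non-compact minimax theorem of Bachir. The critical density is $\covE$, the least number of closed null sets covering the Cantor set, for convex functions, and it is the continuum for affine functions. Applications to James boundaries are given.
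\end{abstract}
\maketitle
{\bf Keywords:} Minimax theorem, Simons' inequality, nets, closed null sets, James boundary.

\section{Introduction}

Let $X$ and $Y$ be nonempty sets and $H:X\times Y\to\R$ be bounded. We put
$$v(H):=\inf_{x\in X}\sup_{y\in Y}H(x,y),$$
and we consider the set of \emph{rows} $C_X:=\{H(x,\cdot):x\in X\}\subset\ell^\infty(Y)$ and the set of \emph{columns} $C_Y:=\{H(\cdot,y):y\in Y\}\subset\ell^\infty(X)$. The topology of pointwise convergence is denoted by $\tau_p$, and $\dens$ stands for the density character in the norm topology. We call the bounded function $H$ a \emph{Simons function} if:

$(S_1)$ $X$ is a subset of a real Hausdorff topological vector space and is invariant under infinite convex combinations (for instance, a closed bounded convex subset of a Banach space),

$(S_2)$ $H(\cdot,y)$ is convex for every $y\in Y$,

$(S_3)$ $H(x,\cdot)$ attains its supremum on $Y$ for every $x\in X$.

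Simons' inequality \cite{Si}, in the form reached by Deville and Finet \cite{DF} and by Kivisoo and Oja \cite{KO}, says that a Simons function satisfies
$$v(H)\leq\sup_{y\in Y}\limsup_\alpha H(x_\alpha,y) \hspace{6mm}(\bullet)$$
whenever $(x_\alpha)$ is a \emph{sequence} in $X$. Bachir \cite{Ba} introduced $(\bullet)$ for \emph{nets}. He showed that, under generalized convexity assumptions, its validity for all nets is equivalent to the minimax equality \cite[Corollary 1]{Ba}. When $C_Y$ is norm separable he could replace nets by sequences, and this gave the following result \cite[Corollary 3]{Ba}. If $H$ is a Simons function (assumed there to be positively homogeneous), $C_Y$ is norm separable, and $L\geq H$ is supinf-concave on $Y$, then
$$\inf_{x\in X}\sup_{y\in Y}H(x,y)\leq\sup_{y\in Y}\inf_{x\in X}L(x,y). \hspace{6mm}(\bullet\bullet)$$
Here $L:X\times Y\to\R$ is \emph{supinf-concave} on $Y$ if the right-hand side of $(\bullet\bullet)$ does not increase when the functions $L(\cdot,y)$ are replaced by their finite convex combinations. Concavelike functions have this property.

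Two questions arise. Along which directed sets does a Simons function satisfy $(\bullet)$? And how large may $C_Y$ be in $(\bullet\bullet)$? We answer both exactly. The answers involve the closed null subsets of the Cantor set $2^\N$ with its usual product measure $\lambda$, and the least number $\covE$ of such sets needed to cover $2^\N$.

\vskip5mm
\paragraph{\bf A. Simons' inequality for nets.} Let $I$ be a directed set. With no further assumption on the net, $(\bullet)$ holds along $I$ only in the classical case where $I$ has countable cofinality (Proposition \ref{nonsep}). The picture changes if the rows $H(x_\alpha,\cdot)$ form a norm separable set, as they always do for a sequence. We prove in Theorem \ref{nets} that $(\bullet)$ holds for all such nets indexed by $I$ \emph{if and only if $2^\N$ has no increasing cover $(F_\alpha)_{\alpha\in I}$ by closed null sets}. In other words, Simons' inequality is valid along $I$ precisely when the bounded convergence theorem for continuous functions on $2^\N$ is.

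Thus $(\bullet)$ holds along every directed set of cofinality less than $\covE$, and this bound is optimal. Cofinality alone does not decide the matter: the inequality holds along $\N^\N$ and along the positive cones of $c_0$ and $C[0,1]$, and it fails along the positive cones of $\ell^p$ and $L^p[0,1]$, $1\leq p<\infty$.

The closest earlier results that we know of concern filters on $\N$. Hardtke \cite{Hd} extended Simons' equality to ideal and matrix limits under a countable base assumption. Kadets and Leonov \cite{KL} studied the filters which satisfy the dominated convergence theorem and related them to Rainwater's theorem on extreme points.

\vskip5mm
\paragraph{\bf B. The critical density in the minimax theorem.} Suppose that $H$ is a Simons function and that $C_X$ is $\tau_p$-separable, which is automatic in the setting of \cite[Corollary 3]{Ba}. We prove in Theorem \ref{minimax} that $(\bullet\bullet)$ holds in each of the following cases:

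$(i)$ $\dens(C_Y)<\covE$,

$(ii)$ $H$ is affine on $X$ and $\dens(C_Y)<\cc:=2^{\aleph_0}$.

\noindent Both bounds are optimal, and without the assumption on $C_X$ the conclusion fails already at $\aleph_1$ (Examples \ref{ex1} and \ref{ex2}). These are theorems of ZFC. Since $\covE<\cc$ is consistent, convex and affine functions may have different thresholds. The theorem does not follow from the sequential inequality alone (Remark \ref{seq}).

For separable Banach spaces, we deduce that the (I)-generation theorem of Fonf and Lindenstrauss \cite{FL} extends from countable covers to covers of size less than $\covE$, and no further. Likewise, the theorem of Rod\'e \cite{Ro} and Godefroy \cite{Go} on separable boundaries extends to boundaries of density less than $\cc$.

\vskip5mm
Section \ref{S2} studies the relevant property of directed sets. Section \ref{S3} contains the perturbation theorem on which the rest is based. The main results, Theorems \ref{nets} and \ref{minimax}, are proved in Section \ref{S4}, together with the examples showing that they are sharp. Section \ref{S5} is devoted to James boundaries.

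\section{Directed sets and closed null sets}\label{S2}

Throughout, $\N=\{1,2,\dots\}$. A family of sets $(F_\alpha)_{\alpha\in I}$ is \emph{increasing} if $\alpha\leq\beta$ implies $F_\alpha\subset F_\beta$.

\begin{definition}
A directed set $I$ has the property $(L)$ if there is no increasing family $(F_\alpha)_{\alpha\in I}$ of closed $\lambda$-null sets whose union is $2^\N$.
\end{definition}

The cardinal $\covE$ was studied by Bartoszy\'nski and Shelah \cite{BS}. Clearly $\aleph_1\leq\covE\leq\cc$. Since closed null sets are both meager and null, $\covE=\cc$ under Martin's axiom and in the Cohen and random models. On the other hand, $\covE=\aleph_1<\cc$ in the Sacks model (see \cite{BS,Bl}). These consistency facts will serve only in comments.

The first lemma shows that the choice of $(2^\N,\lambda)$ is immaterial.

\begin{lemma}\label{measure}
Let $m$ be a Borel probability on a compact metric space $M$, and let $(F_\alpha)_{\alpha\in I}$ be an increasing family of closed subsets of $M$ with $s:=\sup_\alpha m(F_\alpha)<1$.

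$(i)$ There is a compact set $T$ with $m(T)>0$ and $m(F_\alpha\cap T)=0$ for all $\alpha$.

$(ii)$ If the family covers $M$, then $I$ does not have the property $(L)$.
\end{lemma}

\begin{proof}
$(i)$ Choose $\alpha_1\leq\alpha_2\leq\cdots$ with $m(F_{\alpha_k})\to s$ and put $U:=\bigcup_kF_{\alpha_k}$, so that $m(U)=s$. Since $I$ is directed, $m(F_\alpha\cup F_{\alpha_k})\leq s$ for all $\alpha$ and $k$. Hence $m(F_\alpha\setminus U)=0$. Any compact $T\subset M\setminus U$ of positive measure will do.

$(ii)$ Take $T$ as in $(i)$ and fix $c>1/m(T)$. Call a pair $(C,S)$ admissible if $C\subset2^\N$ is nonempty and clopen, $S\subset T$ is compact, and $\lambda(C)<c\,m(S)$.

Let $(C,S)$ be admissible and $\delta>0$. By inner regularity, $S$ contains disjoint compact sets $S_1,\dots,S_k$ of positive measure and diameter less than $\delta$ such that $\lambda(C)<c\sum_jm(S_j)$. Cut $C$ into cylinders of a common large length. These can be distributed into $k$ nonempty groups, with unions $C_1,\dots,C_k$, so that every pair $(C_j,S_j)$ is admissible.

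Start from $(2^\N,T)$ and apply this splitting repeatedly, with $\delta=1/n$ at level $n$. At each level the clopen sets partition $2^\N$ and the compact sets are disjoint. For $t\in2^\N$, let $\psi(t)$ be the unique common point of the compact sets paired with the clopen sets containing $t$. The map $\psi:2^\N\to T$ is continuous. If $F\subset T$ is closed and nonempty, $\psi^{-1}(F)$ is covered by those clopen sets of level $n$ whose partners meet $F$. Therefore
$$\lambda(\psi^{-1}(F))\leq c\,m(\{u\in T:\operatorname{dist}(u,F)\leq1/n\})\longrightarrow c\,m(F).$$
So the sets $\psi^{-1}(F_\alpha\cap T)$ form an increasing cover of $2^\N$ by closed null sets.
\end{proof}

Comparing directed sets through increasing maps belongs to Tukey's theory. We refer to Fremlin \cite{Fr} for the place of the closed null sets in that theory.

\begin{proposition}\label{examples}
$(i)$ If $I$ has $(L)$ and there is an increasing map from $I$ onto a cofinal subset of $I'$, then $I'$ has $(L)$.

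$(ii)$ Every directed set of cofinality less than $\covE$ has $(L)$. The set of finite subsets of a cardinal $\kappa$ has $(L)$ if and only if $\kappa<\covE$.

$(iii)$ If every countable subset of $I$ is bounded above, or if $I$ is totally ordered, then $I$ has $(L)$.

$(iv)$ $\N^\N$, with the pointwise order, has $(L)$.
\end{proposition}

\begin{proof}
For $(i)$, compose an increasing cover indexed by $I'$ with the given map. For $(ii)$, note that the members of an increasing cover indexed by a cofinal subset still cover $2^\N$. Conversely, the finite unions from a cover by $\kappa$ closed null sets form an increasing cover.

$(iii)$ In the first case, some member of an increasing closed cover contains a countable dense set, and so equals $2^\N$. A totally ordered set either falls under this case or has countable cofinality.

$(iv)$ We use the classical capacitability argument. Let $(F_f)_{f\in\N^\N}$ be an increasing closed cover of $2^\N$. Outer measure is continuous along increasing sequences. So we can choose $s_1,s_2,\dots$ successively in such a way that each set
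$$A_n:=\bigcup\{F_f: f(i)\leq s_i\text{ for }i\leq n\}$$
has outer measure greater than $1/2$. Then $K:=\bigcap_n\overline{A_n}$ satisfies $\lambda(K)\geq1/2$. Let $S_n$ be a finite $1/n$-net of $A_n$ contained in $A_n$. For each $t\in S_n$ choose $f_{n,t}$ with $t\in F_{f_{n,t}}$ and $f_{n,t}(i)\leq s_i$ for $i\leq n$. For fixed $i$, only finitely many of these functions exceed $s_i$ at $i$, so they have a common upper bound $g\in\N^\N$. The closed set $F_g$ contains every $S_n$. Hence it contains $K$ and is not null.
\end{proof}

The property $(L)$ can be decided completely for the following natural class.

\begin{proposition}\label{lattice}
The positive cone $E_+$ of a separable Banach lattice $E$ has the property $(L)$ if and only if
$$c(E):=\sup\{\|x_1\vee\dots\vee x_k\|: k\in\N,\ x_i\in E_+,\ \|x_i\|\leq1\}<\infty.$$
\end{proposition}

\begin{proof}
Suppose that $c(E)<\infty$, and let $(e_k)$ be dense in the positive part of the unit ball. The map
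$$\theta:\N^\N\to E_+,\qquad\theta(f):=f(1)\sum_{n\geq1}2^{-n}\,(e_1\vee\dots\vee e_{f(n+1)}),$$
is well defined and increasing. Let $r_1\in E_+$ with $\|r_1\|\leq1/2$. Inductively choose $k_n$ with $\|r_n-2^{-n}e_{k_n}\|\leq2^{-n-1}$ and put $r_{n+1}:=(r_n-2^{-n}e_{k_n})^+$. Then $r_1\leq\sum_n2^{-n}e_{k_n}$. After scaling, this shows that $\theta$ has cofinal range, and Proposition \ref{examples} $(i)$ and $(iv)$ apply.

Suppose that $c(E)=\infty$. For each $n$ choose positive vectors $x_{n,1},\dots,x_{n,k_n}$ in the unit ball and a positive functional $x_n^*$ of norm one with $x_n^*(\bigvee_ix_{n,i})\geq4^n$. Put $d_{n,1}:=x_{n,1}$ and $d_{n,i}:=\bigvee_{j\leq i}x_{n,j}-\bigvee_{j<i}x_{n,j}$ for $i>1$. For every nonempty set of indices $A$ we have $\sum_{i\in A}d_{n,i}\leq\bigvee_{i\in A}x_{n,i}$, since this inequality is true in $\R$ and hence in every vector lattice.

Let $m_n$ be the probability on $\{1,\dots,k_n\}$ with weights proportional to $x_n^*(d_{n,i})$, and let $m$ be the product of the $m_n$ on $M:=\prod_n\{1,\dots,k_n\}$. For $x\in E_+$ put
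$$A_n(x):=\{i:x_{n,i}\leq2^nx\},\qquad F_x:=\prod_nA_n(x).$$
The sets $F_x$ are closed and increase with $x$. They cover $M$, because $t\in F_x$ for $x=\sum_n2^{-n}x_{n,t_n}$. Finally, $m(F_x)\leq m_n(A_n(x))\leq4^{-n}x_n^*(2^nx)\to0$. By Lemma \ref{measure} $(ii)$, $E_+$ does not have $(L)$.
\end{proof}

\section{A perturbation theorem}\label{S3}

From now on, $Q:=[0,1]^\N$ and $m$ is the product Lebesgue measure on $Q$. The next theorem transfers questions about an arbitrary set $Y$ to the space $(Q,m)$. The device of responding optimally to a randomly perturbed strategy goes back to Hannan \cite{Ha}, and Step 2 below is the ordering argument of Brezis and Browder \cite{BB}.

\begin{theorem}\label{key}
Let $H$ be a Simons function with $0\leq H\leq1$, let $(z_n)_n$ be a sequence in $X$, and let $a<v(H)$. Then there exist a family $(y_u)_{u\in Q}\subset Y$, bounded lower semicontinuous functions $g_n:Q\to\R$, and a Borel set $Q_0\subset Q$ with $m(Q_0)=1$, such that for every $n$:

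$(i)$ $g_n(u)\leq H(z_n,y_u)$ for all $u\in Q$,

$(ii)$ $\int_Qg_n\,dm\geq a$,

$(iii)$ the restriction of $g_n$ to $Q_0$ is continuous and, if $H$ is affine on $X$, equality holds in $(i)$ for all $u\in Q_0$.
\end{theorem}

\begin{proof}
Let $P$ be the positive cone of $\ell^1$, with norm $|\cdot|$ and unit vectors $e_n$. For $q\in P\setminus\{0\}$ and $y\in Y$ put
$$h_y(q):=|q|\,H\Big(\sum_n\frac{q_n}{|q|}z_n,\,y\Big),\qquad h_y(0):=0,\qquad\varphi:=\sup_{y\in Y}h_y.$$
By $(S_1)$ and $(S_2)$, the functions $h_y$ and $\varphi$ are positively homogeneous and subadditive on $P$. By $(S_3)$, the supremum defining $\varphi$ is attained at each point. Moreover,
\begin{equation}\label{bounds}
0\leq v(H)|q|\leq\varphi(q)\leq|q|,\qquad h_y(e_n)=H(z_n,y).
\end{equation}
For $u\in Q$ put $\sigma(u):=(4^{-n}u_n)_n\in P$.

\vskip2mm
{\bf Step 1.} \emph{If $q\in P$ and $q_n\geq2^{-n}$ for all $n$, then $u\mapsto\varphi(q+\sigma(u))$ is continuous on $Q$.}

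Let $u,u'\in Q$ and $r:=\sup_n2^{-n}|u_n-u_n'|\leq1/2$. This distance induces the product topology. Put $w:=q+\sigma(u)$ and $w':=q+\sigma(u')$. Then $|w_n'-w_n|\leq r2^{-n}\leq rw_n$, so $d:=w'-(1-r)w$ satisfies $0\leq d\leq2rw$. By subadditivity and \eqref{bounds},
$$\varphi(w')\leq(1-r)\varphi(w)+|d|\leq\varphi(w)+2r(|q|+1).$$
Exchanging $u$ and $u'$ proves the assertion.

\vskip2mm
{\bf Step 2.} Let $p^1:=(2^{1-n})_n$, and for $q\in p^1+P$ put
$$\Phi(q):=\int_Q\varphi(q+\sigma(u))\,dm(u)-a|q|.$$
\emph{There exists $p\in p^1+P$ such that $\Phi(p+d)\geq\Phi(p)$ for all $d\in P$.}

By \eqref{bounds} and subadditivity, for $d\in P$,
\begin{equation}\label{Phi}
\Phi(q)\geq(v(H)-a)|q|\geq0,\qquad\Phi(q+d)\leq\Phi(q)+(1-a)|d|.
\end{equation}
Choose inductively $p^{k+1}\in p^k+P$ such that
$$\Phi(p^{k+1})\leq\Phi(p^k)\qquad\text{and}\qquad\Phi(p^{k+1})\leq\inf_{p^k+P}\Phi+\frac1k.$$
The sequence $(p^k)$ is increasing, and it is norm bounded by \eqref{Phi}. So it converges in $\ell^1$ to its supremum $p$. For $d\in P$ we have $p+d\in p^k+P$, and hence
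$$\Phi(p+d)\geq\Phi(p^{k+1})-\frac1k\geq\Phi(p)-(1-a)|p-p^{k+1}|-\frac1k.$$
It remains to let $k\to\infty$.

\vskip2mm
{\bf Step 3.} Put $q(u):=p+\sigma(u)$ and choose $y_u\in Y$ with $h_{y_u}(q(u))=\varphi(q(u))$. The function $t\mapsto\varphi(q(u)+te_n)$ is convex on $[-2^{-n},\infty)$. Its left and right derivatives at $0$ are
\begin{align*}
g_n(u)&:=\sup_{0<t\leq2^{-n}}\frac{\varphi(q(u))-\varphi(q(u)-te_n)}{t},\\
g_n^+(u)&:=\inf_{t>0}\frac{\varphi(q(u)+te_n)-\varphi(q(u))}{t}.
\end{align*}
By \eqref{bounds} and subadditivity, $-2^n(|p|+1)\leq g_n\leq g_n^+\leq1$. By Step 1, $g_n$ is lower semicontinuous and $g_n^+$ is upper semicontinuous. Hence
$$Q_0:=\{u\in Q:g_n(u)=g_n^+(u)\text{ for all }n\}$$
is a Borel set on which every $g_n$ is continuous. When all coordinates of $u$ except $u_n$ are fixed, $g_n(u)$ and $g_n^+(u)$ are the one-sided derivatives at $4^{-n}u_n$ of a single convex function of one variable. They therefore differ for at most countably many values of $u_n$. By Fubini's theorem, $m(Q_0)=1$.

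For $0<t\leq2^{-n}$, subadditivity of $h_{y_u}$ gives
$$\varphi(q(u))=h_{y_u}(q(u))\leq\varphi(q(u)-te_n)+tH(z_n,y_u),$$
which proves $(i)$. By Step 2, for every $t>0$,
$$\int_Q\frac{\varphi(q(u)+te_n)-\varphi(q(u))}{t}\,dm(u)\geq a.$$
The integrand lies between $g_n$ and $1$, and tends to $g_n^+$ as $t\downarrow0$. Since $g_n^+=g_n$ almost everywhere, $(ii)$ follows by dominated convergence.

Finally, if $H$ is affine on $X$, then $h_{y_u}$ is additive, and
$$\varphi(q(u)+te_n)\geq h_{y_u}(q(u)+te_n)=\varphi(q(u))+tH(z_n,y_u).$$
Thus $H(z_n,y_u)\leq g_n^+(u)$, which completes the proof of $(iii)$.
\end{proof}

\section{Simons' inequality and minimax theorems}\label{S4}

\subsection{Simons' inequality for nets}

Let $E$ be a real Banach space and $K\subset E^*$ be a nonempty $w^*$-compact convex set. A set $B\subset K$ is a \emph{(James) boundary} of $K$ if every $x\in E$ attains its maximum over $K$ at a point of $B$.

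\begin{theorem}\label{nets}
For a directed set $I$, the following assertions are equivalent.

$(a)$ $I$ has the property $(L)$.

$(b)$ For every Simons function $H$ and every net $(x_\alpha)_{\alpha\in I}\subset X$ such that $\{H(x_\alpha,\cdot):\alpha\in I\}$ is separable in $\ell^\infty(Y)$,
$$\inf_{x\in X}\sup_{y\in Y}H(x,y)\leq\sup_{y\in Y}\limsup_\alpha H(x_\alpha,y).$$

$(c)$ For every Banach space $E$, every boundary $B$ of a $w^*$-compact convex set $K\subset E^*$, and every bounded net $(x_\alpha)_{\alpha\in I}\subset E$ with separable range,
$$\sup_{b\in B}\limsup_\alpha b(x_\alpha)=\sup_{k\in K}\limsup_\alpha k(x_\alpha).$$

$(d)$ In every Banach space, a bounded net $(x_\alpha)_{\alpha\in I}$ with separable range which tends to $0$ pointwise on a boundary of the dual unit ball is weakly null.

$(e)$ If a net $(f_\alpha)_{\alpha\in I}$ of continuous functions from $2^\N$ into $[0,1]$ tends pointwise to $0$, then $\int f_\alpha\,d\lambda\to0$.
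\end{theorem}

\begin{proof}
$(a)\Longrightarrow(b)$. After an increasing affine change of values we may assume that $0\leq H\leq1$. Suppose, for a contradiction, that there are $a,b\in\R$ and $\varepsilon>0$ with
$$\sup_{y\in Y}\limsup_\alpha H(x_\alpha,y)<b,\qquad b+2\varepsilon<a<v(H).$$
Choose $(z_n)$ among the points $x_\alpha$ so that the rows $H(z_n,\cdot)$ are norm dense in $\{H(x_\alpha,\cdot):\alpha\in I\}$. Let $y_u$ and $g_n$ be given by Theorem \ref{key}, and put
$$A_\alpha:=\{u\in Q:H(x_\beta,y_u)\leq b\text{ for all }\beta\geq\alpha\}.$$
The closures $\overline{A_\alpha}$ form an increasing cover of $Q$. By Lemma \ref{measure} $(ii)$, there is $\alpha$ with $m(\overline{A_\alpha})>1-\varepsilon$. Choose $n$ with $\|H(z_n,\cdot)-H(x_\alpha,\cdot)\|_\infty\leq\varepsilon$. By Theorem \ref{key} $(i)$, $g_n\leq b+\varepsilon$ on $A_\alpha$. By lower semicontinuity, the same bound holds on $\overline{A_\alpha}$. Since $g_n\leq1$ and $b>0$, we obtain $a\leq\int g_n\,dm\leq b+2\varepsilon$, a contradiction.

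$(b)\Longrightarrow(c)$. Let $k\in K$, $a<\limsup_\alpha k(x_\alpha)$ and $R:=\sup_\alpha\|x_\alpha\|$. Put
$$X:=\{x\in E:\|x\|\leq R,\ k(x)\geq a\}.$$
Then $H(x,b):=b(x)$ is a Simons function on $X\times B$, and $v(H)\geq a$. For each $\alpha$ choose $j(\alpha)\geq\alpha$ with $x_{j(\alpha)}\in X$. Applying $(b)$ to the net $(x_{j(\alpha)})_{\alpha\in I}$, we get
$$a\leq\sup_{b\in B}\limsup_\alpha b(x_{j(\alpha)})\leq\sup_{b\in B}\limsup_\alpha b(x_\alpha).$$
This gives one inequality in $(c)$, and the other is trivial.

$(c)\Longrightarrow(d)$. Apply $(c)$ with the dual unit ball, which is symmetric.

$(d)\Longrightarrow(e)$. Take $E=C(2^\N)$ and the boundary $\{\pm\delta_t:t\in2^\N\}$.

$(e)\Longrightarrow(a)$. Suppose that $(F_\alpha)_{\alpha\in I}$ is an increasing cover of $2^\N$ by closed null sets. Choose continuous functions $f_\alpha:2^\N\to[0,1]$ vanishing on $F_\alpha$ with $\int f_\alpha\,d\lambda\geq1/2$. For each $t$ we have $f_\alpha(t)=0$ eventually, so $(e)$ fails.
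\end{proof}

For $I=\N$, assertion $(b)$ is the classical inequality. Propositions \ref{examples} and \ref{lattice} give the examples announced in the introduction. In particular:

\begin{corollary}
Let $\kappa$ be an infinite cardinal. Assertion $(b)$ of Theorem \ref{nets} holds for all directed sets of cardinality at most $\kappa$ if and only if $\kappa<\covE$. For $\kappa=\aleph_1$, this statement is independent of ZFC.
\end{corollary}

The separability assumption in $(b)$ is what allows anything beyond sequences.

\begin{proposition}\label{nonsep}
Every Simons function satisfies $(\bullet)$ for all nets indexed by $I$ if and only if $I$ has a countable cofinal subset.
\end{proposition}

\begin{proof}
If $(\alpha_n)$ is an increasing cofinal sequence, apply the sequential inequality to $(x_{\alpha_n})$. Conversely, suppose that no countable subset of $I$ is cofinal. Let
$$X:=\Big\{p\in\ell^1(I):p\geq0,\ \sum_\alpha p_\alpha=1\Big\},\qquad Y:=I,\qquad H(p,\beta):=\sum_{\alpha\not\geq\beta}p_\alpha.$$
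The support of any $p\in X$ is not cofinal, so $H(p,\beta)=1$ for some $\beta$. Thus $H$ is a Simons function and $v(H)=1$. However, the unit vectors satisfy $H(e_\alpha,\beta)=0$ for all $\alpha\geq\beta$.
\end{proof}

\subsection{The critical density in the minimax theorem}

We need the following standard Cantor scheme.

\begin{lemma}\label{cantor}
Let $T$ be a nonempty compact metric space, let $\gamma:T\to\ell^\infty$ have continuous coordinates, and let $\varepsilon>0$. Suppose that every nonempty open subset of $T$ contains points $u,u'$ with $\|\gamma(u)-\gamma(u')\|_\infty>\varepsilon$. Then $\gamma(T)$ contains $\cc$ points at mutual distances greater than $\varepsilon$.
\end{lemma}

\begin{proof}
The inequality $\|\gamma(u)-\gamma(u')\|_\infty>\varepsilon$ defines an open subset of $T\times T$. So every nonempty open set $V$ contains the closures of two nonempty open sets $V_0,V_1$ such that the inequality holds on $\overline{V_0}\times\overline{V_1}$. Iterate along the binary tree, and choose one point in the intersection of the closures along each branch.
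\end{proof}

\begin{theorem}\label{minimax}
Let $H$ be a Simons function such that $C_X$ is $\tau_p$-separable. Let $L:X\times Y\to\R$ be supinf-concave on $Y$, with $H\leq L$. Assume one of the following conditions:

$(i)$ $\dens(C_Y)<\covE$,

$(ii)$ $H$ is affine on $X$ and $\dens(C_Y)<\cc$.

Then
$$\inf_{x\in X}\sup_{y\in Y}H(x,y)\leq\sup_{y\in Y}\inf_{x\in X}L(x,y).$$
\end{theorem}

\begin{proof}
Since $H\leq L$ and $L$ is supinf-concave, it suffices to prove that
\begin{equation}\label{goal}
v(H)\leq\sup_{\Psi\in\conv(C_Y)}\inf_{x\in X}\Psi(x).
\end{equation}
For this we may assume that $0\leq H\leq1$. Fix $a<v(H)$ and $\varepsilon\in(0,1)$. Choose $(z_n)\subset X$ such that the rows $H(z_n,\cdot)$ are $\tau_p$-dense in $C_X$, and let $y_u$, $g_n$ and $Q_0$ be given by Theorem \ref{key}. For $y\in Y$ and for finite $J\subset Y$, define the closed sets
$$F_y:=\{u\in Q:g_n(u)\leq H(z_n,y)+\varepsilon\text{ for all }n\},\qquad F_J:=\bigcup_{y\in J}F_y.$$
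We claim that $\sup_Jm(F_J)=1$.

\vskip2mm
{\bf Case 1.} Assume $(i)$. Let $Y_0\subset Y$ be a set of cardinality less than $\covE$ whose columns are norm dense in $C_Y$. If $\|H(\cdot,y_u)-H(\cdot,y)\|_\infty\leq\varepsilon$, then $u\in F_y$ by Theorem \ref{key} $(i)$. So the sets $F_J$, with $J\subset Y_0$ finite, form an increasing cover of $Q$. Their index set has $(L)$ by Proposition \ref{examples} $(ii)$, and the claim follows from Lemma \ref{measure} $(ii)$.

\vskip2mm
{\bf Case 2.} Assume $(ii)$, and suppose that the claim is false. By Lemma \ref{measure} $(i)$, there is a compact set $T$ with $m(T)>0$ and $m(F_y\cap T)=0$ for all $y\in Y$. Shrinking $T$, we may assume that $T\subset Q_0$. Replacing $T$ by the support of $m|_T$, we may also assume that its nonempty relatively open subsets have positive measure. By Theorem \ref{key} $(iii)$, the map
$$\gamma:T\to\ell^\infty,\qquad\gamma(u):=(g_n(u))_n=(H(z_n,y_u))_n,$$
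has continuous coordinates. For each $u\in T$, the set $\{u'\in T:\|\gamma(u')-\gamma(u)\|_\infty\leq\varepsilon\}$ is contained in $F_{y_u}$. It is therefore null, and has empty interior in $T$. Thus Lemma \ref{cantor} applies. Since
$$\|H(\cdot,y_u)-H(\cdot,y_{u'})\|_\infty\geq\|\gamma(u)-\gamma(u')\|_\infty,$$
we obtain $\cc$ columns at mutual distances greater than $\varepsilon$. This contradicts $(ii)$, and the claim is proved.

\vskip2mm
Now choose a finite set $J$ with $m(F_J)>1-\varepsilon$, and partition $F_J$ into Borel sets $A_y\subset F_y$, $y\in J$. Choose weights $t_y\geq m(A_y)$ with $\sum_{y\in J}t_y=1$, and put $\Psi:=\sum_{y\in J}t_yH(\cdot,y)$. Since $H\geq0$ and $g_n\leq1$, we have for every $n$
$$\Psi(z_n)\geq\sum_{y\in J}m(A_y)H(z_n,y)\geq\int_{F_J}(g_n-\varepsilon)\,dm\geq a-2\varepsilon.$$
As $J$ is finite and the rows $H(z_n,\cdot)$ are $\tau_p$-dense in $C_X$, it follows that $\Psi\geq a-2\varepsilon$ on $X$. Letting $\varepsilon\to0$ and $a\to v(H)$ gives \eqref{goal}.
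\end{proof}

\begin{remark}
Theorem \ref{minimax} contains \cite[Corollary 3]{Ba}. Indeed, suppose that the columns indexed by a countable set $Y_0$ are norm dense in $C_Y$. Then pointwise convergence on $Y_0$ and on $Y$ agree on $C_X$, so $(C_X,\tau_p)$ is separable and metrizable.
\end{remark}

\begin{example}[The bounds $\covE$ and $\cc$ are optimal]\label{ex1}
Let
$$X:=\Big\{f\in C(2^\N):0\leq f\leq1,\ \int f\,d\lambda\geq\frac12\Big\}.$$
Let $Y$ be a family of $\covE$ nonempty closed null sets which covers $2^\N$ and is stable under finite unions. Put $H(f,A):=\max_Af$. Then $H$ is a Simons function, $C_X$ is norm separable, and $\dens(C_Y)\leq\covE$. Also $H$ is concavelike on $Y$, since $H(\cdot,A\cup A')$ dominates $H(\cdot,A)$ and $H(\cdot,A')$. For each $A\in Y$, some $f\in X$ vanishes on $A$. Hence
$$\inf_{f\in X}\sup_{A\in Y}H(f,A)=\frac12>0=\sup_{A\in Y}\inf_{f\in X}H(f,A).$$
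For the affine case, keep $X$, let $Y$ be the set of finitely supported probabilities on $2^\N$, and put $H(f,y):=\int f\,dy$. Now $\dens(C_Y)\leq\cc$, and the two values are again $1/2$ and $0$.
\end{example}

\begin{example}[The assumption on $C_X$ is needed]\label{ex2}
Take $I=\omega_1$ in the proof of Proposition \ref{nonsep}. The Simons function $H(p,\beta)=\sum_{\alpha<\beta}p_\alpha$ is affine in $p$ and nondecreasing in $\beta$, hence concavelike on $Y$. It has only $\aleph_1$ columns. Yet $v(H)=1$, while $\inf_pH(p,\beta)=0$ for every $\beta$.
\end{example}

\begin{remark}\label{seq}
In the separable case, \cite{Ba} uses $(S_3)$ only through the sequential inequality. Beyond that case, this is not enough. Let $S\subset2^\N$ have outer measure one and the least possible cardinality, which is the least cardinality $\operatorname{non}(\mathcal N)$ of a non-null set. In the affine part of Example \ref{ex1}, keep only the probabilities supported in $S$. The two values are still $1/2$ and $0$. For every sequence $(f_n)\subset X$, Fatou's lemma gives $\int\limsup_nf_n\,d\lambda\geq1/2$, and therefore $\sup_{t\in S}\limsup_nf_n(t)\geq1/2$. So $(\bullet)$ holds for all sequences, and $\dens(C_Y)\leq\operatorname{non}(\mathcal N)$. In the random model, $\operatorname{non}(\mathcal N)=\aleph_1<\covE$ (see \cite{Bl}).
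\end{remark}

\section{Applications to James boundaries}\label{S5}

In this section, $B$ is a boundary of a $w^*$-compact convex set $K\subset E^*$. Fonf and Lindenstrauss \cite{FL} proved that if $B$ is written as a countable union of sets $B_i$, then the convex hull of the sets $\overline{\conv}^{w^*}(B_i)$ is norm dense in $K$. The link between this property and Simons' inequality is established in \cite{CFOT}. The net version of the inequality gives the exact number of pieces allowed.

\begin{corollary}
Let $E$ be separable and $B=\bigcup_{i\in\Gamma}B_i$, with $|\Gamma|<\covE$. Then
$$K=\overline{\conv}^{\|\cdot\|}\Big(\bigcup_{i\in\Gamma}\overline{\conv}^{w^*}(B_i)\Big).$$
The conclusion can fail when $|\Gamma|=\covE$.
\end{corollary}

\begin{proof}
We may assume that the sets $B_i$ are nonempty. Suppose that some $k\in K$ is at distance greater than $\delta>0$ from the right-hand side. For finite nonempty $J\subset\Gamma$, the set $K_J:=\conv\big(\bigcup_{i\in J}\overline{\conv}^{w^*}(B_i)\big)$ is $w^*$-compact. Separating $k$ from $K_J+\delta B_{E^*}$, we find a unit vector $x_J\in E$ with $(b-k)(x_J)\leq-\delta$ for all $b\in K_J$. Hence $\limsup_J(b-k)(x_J)\leq-\delta$ for every $b\in B$. But $B-k$ is a boundary of $K-k$, which contains $0$, and the index set has $(L)$. This contradicts Theorem \ref{nets} $(c)$.

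For the last assertion, let $K$ be the set of probabilities on $2^\N$, viewed in $C(2^\N)^*$, and let $B$ be the set of Dirac measures. Cover $2^\N$ by $\covE$ closed null sets $F_i$ and put $B_i:=\{\delta_t:t\in F_i\}$. Every measure in the right-hand side is then singular with respect to $\lambda$.
\end{proof}

A norm separable boundary satisfies $K=\overline{\conv}^{\|\cdot\|}(B)$ \cite{Ro,Go}. When this equality fails and $K$ is $w^*$-metrizable, Granero and Hern\'andez \cite{GH} find a copy of the basis of $\ell^1(\cc)$ in $K$. The next result concerns the size of $B$ itself, with no regularity assumption on $B$.

\begin{corollary}
Let $E$ be separable. If $\dens(B)<\cc$, then $K=\overline{\conv}^{\|\cdot\|}(B)$ and $K$ is norm separable. Thus either all boundaries of $K$ are norm separable, or all of them have density $\cc$.
\end{corollary}

\begin{proof}
Fix $k\in K$. Let $X$ be the closed unit ball of $E$, let $Y:=\conv(B)$, and put $H(x,y):=(y-k)(x)$. This is a Simons function, affine in each variable, and $v(H)=0$. Theorem \ref{minimax} $(ii)$, with $L=H$, gives
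$$0\leq\sup_{y\in Y}\inf_{x\in X}(y-k)(x)=-\operatorname{dist}(k,\conv(B)).$$
Hence $K=\overline{\conv}^{\|\cdot\|}(B)$, and so $\dens(K)<\cc$.

If $K$ were not norm separable, it would contain an uncountable set $S$ with mutual distances greater than some $\varepsilon>0$. Since $(K,w^*)$ is compact and metrizable, after removing countably many points we may assume that $S$ has no $w^*$-isolated point. Apply Lemma \ref{cantor} to $T:=\overline S^{w^*}$ and $\gamma(k):=(k(x_n))_n$, where $(x_n)$ is dense in $X$. We get $\dens(K)\geq\cc$, a contradiction. The last assertion follows because $|E^*|\leq\cc$.
\end{proof}

Finally, for limits along filters and for boundaries, the countable base assumption of \cite{Hd} can be weakened. No separability of $E$ is needed here.

\begin{corollary}
Let $\mathcal F$ be a filter on $\N$ such that $(\mathcal F,\supset)$ has the property $(L)$. This is the case if $\mathcal F$ has a base of cardinality less than $\covE$, or a base $(A_f)_{f\in\N^\N}$ which decreases as $f$ increases. Then, for every bounded sequence $(x_n)\subset E$,
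$$\sup_{b\in B}\ \inf_{A\in\mathcal F}\ \sup_{n\in A}b(x_n)=\sup_{k\in K}\ \inf_{A\in\mathcal F}\ \sup_{n\in A}k(x_n).$$
\end{corollary}

\begin{proof}
The two sufficient conditions come from Proposition \ref{examples}. Let $k\in K$ and $a<\inf_A\sup_{n\in A}k(x_n)$. For each $A\in\mathcal F$ choose $n(A)\in A$ with $k(x_{n(A)})>a$. The net $(x_{n(A)})_{A\in\mathcal F}$ has countable range, so Theorem \ref{nets} $(c)$ gives
$$a\leq\sup_{b\in B}\limsup_Ab(x_{n(A)})\leq\sup_{b\in B}\ \inf_{A\in\mathcal F}\ \sup_{n\in A}b(x_n).$$
The reverse inequality in the statement is trivial.
\end{proof}

\end{document}
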